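\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tPsi}{\widetilde\Psi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{Optimality of End-to-End Training in\\ Multi-layer Graph Convolutional Networks}
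\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Deep graph convolutional networks can represent optimal node classifiers, but in practice their weights come from gradient descent on a non-convex loss. We prove that this procedure finds the optimal classifier in the contextual stochastic block model with large average degree, any number of classes and general feature distributions. Each layer of our networks is a trainable combination of fixed nonlinear units, and all layers are trained together.
First, for any fixed number $L$ of non-backtracking graph convolutions, we show that every local minimum of the training loss reproduces $L$ rounds of belief propagation, up to the approximation error of a layer. Gradient descent from a random initialization reaches this accuracy in a number of steps that does not grow with the graph.
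Second, for two balanced classes with Gaussian mixture features, including XOR data, a trained network with $O(\log(1/\eps))$ layers and $\mathrm{poly}(1/\eps)$ units comes within $\eps$ of the best classifier that sees the entire graph.
Finally, for two classes and sufficiently wide layers, we obtain the same optimality with ordinary graph convolutions and skip connections.
\end{abstract}

\section{Introduction}
Many classification problems offer two sources of evidence about an entity: its own attributes, and its relationships with other entities. Graph convolutional networks \cite{KW17} combine the two by alternating between a learned transformation at each node and an aggregation over neighbours. The contextual stochastic block model (CSBM) \cite{DSMM18} is the standard setting in which to ask how well they do so.

Baranwal, Fountoulakis and Jagannath \cite{BFJ22} showed that graph convolutions enlarge the regime in which a multi-layer network can classify XOR data on a block model. They also noted that there was no notion of an optimal classifier against which to measure such networks. They later introduced a local notion of optimality and realized it by message passing \cite{BFJ23}. In both works the weights are written down from the parameters of the model. The networks used in practice are instead fitted by differentiating one loss through all of their layers. We ask whether this procedure finds the optimal classifier. Convergence guarantees for deep nonlinear graph networks are listed among the main open challenges of the area in \cite{Mor24}.

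\paragraph{Related work.}
The best classifier that sees a neighbourhood of bounded depth is belief propagation (BP). Its large-degree limit with side information was analyzed by Mossel and Xu \cite{MX16}. For two symmetric classes with symmetric side information, Yu and Polyanskiy \cite{YP22} proved that it is also globally optimal. The effect of depth for prescribed weights is studied in \cite{WBF24,Bar26}.

Rigorous results on training cover linear graph networks \cite{XZJK21}, networks with one hidden layer \cite{HCW23,WW24}, and deep networks in the kernel regime \cite{ADG21}. Deep linear networks on the CSBM have also been analyzed by the replica method \cite{DZ25}. The closest work on graphs is by Chen, Li and Bruna \cite{CLB19}. They observed that trained networks built on the non-backtracking operator match BP, and they analyzed local minima for a simplified linear network.

The closest work outside graphs concerns unrolled approximate message passing. Metzler, Mousavi and Baraniuk \cite{MMB17} used the monotonicity of state evolution to justify training one layer at a time. Karan, Shah, Chen and Eldar \cite{KSCE24} proved that such layer-wise training learns the Bayes denoisers. Layer-wise training supplies a separate target for each layer, whereas our loss sees only the final output. Our backward induction over stationary points is in the spirit of the analysis of policy gradients by Bhandari and Russo \cite{BR24}, and our one-layer lemma is a robust form of the classical analysis of principal components \cite{BH89}. We know of no earlier proof that end-to-end training of a deep nonlinear graph network, outside the kernel regime, attains the optimal error.

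\paragraph{Our contributions.}
We train on a single graph with a small number of revealed labels.
\begin{enumerate}
\item For networks of any fixed depth with non-backtracking convolutions, we show that the training loss has no poor local minima and that randomly initialized gradient descent learns BP. For two classes, only one number crosses an edge in each direction and layer, so the intermediate layers have to learn what to send.
\item For two balanced classes, the trained network is nearly optimal among all classifiers, local or not. For Gaussian mixtures, logarithmic depth and polynomial width in the inverse accuracy suffice.
\item For two classes, we prove the corresponding result for ordinary graph convolutions, without a bound on the width. Here a node receives echoes of its own earlier messages, and training learns to discount them.
\end{enumerate}

Section~\ref{sec:prelim} defines the data and the networks, and Section~\ref{sec:results} states the results and sketches the argument. Section~\ref{sec:conclusion} lists the limitations. Complete proofs are in Appendix~\ref{sec:proofs}.

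\section{Preliminaries}\label{sec:prelim}
\subsection{Description of the data model}
There are $k+1$ classes with probabilities $\pi_0,\dots,\pi_k>0$, and the labels $y_1,\dots,y_n$ are independent with law $\pi$. We encode class $c$ by a vector $e_c\in\R^k$, chosen so that $Y_i=e_{y_i}$ has mean zero and identity covariance. With this encoding, $\mathbf 1\{y_i=c\}=\pi_c(1+e_c^\top Y_i)$.

Given the labels, the features $X_i\in\R^d$ and the edges are all independent. The feature $X_i$ has law $P_{y_i}$. The adjacency matrix $\bA=(a_{ij})$ is symmetric with zero diagonal, and
\[
\Pr[a_{ij}=1\mid y]=\frac{\Delta}{n}\Big(1+\frac{Y_i^\top\Lambda Y_j}{\sqrt\Delta}\Big)
\]
for a symmetric $k\times k$ matrix $\Lambda$. Every block model whose classes share the expected degree $\Delta$ can be written in this way. The labels of nodes $1,\dots,n_0$ are revealed for training.

\begin{assumption}\label{ass}
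The matrix $\Lambda$ is invertible. The laws $P_0,\dots,P_k$ are mutually absolutely continuous and linearly independent. These objects and $\pi$ are fixed as $n\to\infty$, while
\[
\Delta\to\infty,\qquad \Delta=n^{o(1)},\qquad n_0\to\infty,\qquad n_0\le n^{0.99}.
\]
\end{assumption}

Both $\Delta$ and $n_0$ may grow arbitrarily slowly. Holding $\Lambda$ fixed makes the graph and the features contribute comparable evidence. Its eigenvalues may have either sign, so heterophilous graphs are included. Apart from self-loops, the XOR-CSBM of \cite{BFJ22} is the case $k=1$, $Y_i=\pm1$, $\Delta=n(p+q)/2$ and $\Lambda=\sqrt\Delta\,(p-q)/(p+q)$, in which $P_0$ and $P_1$ are Gaussian mixtures with means $\pm\boldsymbol\mu$ and $\pm\boldsymbol\nu$.

\subsection{Network architecture}\label{sec:arch}
Fix a vector of nonlinear units $\phi:\R^k\times\R^d\to\R^N$. Start from independent random states $Z^{(0)}_{i\to j}=Z_i^{(0)}\sim\cN(0,I_k)$. For $l=0,\dots,L-1$, let
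\begin{equation}\label{eq:net}
\begin{aligned}
H^{(l)}_{i\to j}&=\mathrm{Norm}_l\big(W_l^\top\phi(Z^{(l)}_{i\to j},X_i)\big),\\
Z^{(l+1)}_i&=\frac1{\sqrt\Delta}\sum_{j}a_{ij}H^{(l)}_{j\to i},\qquad
Z^{(l+1)}_{i\to j}=Z^{(l+1)}_i-\frac1{\sqrt\Delta}H^{(l)}_{j\to i}.
\end{aligned}
\end{equation}
The output is $f_i=W_L^\top\phi(Z_i^{(L)},X_i)+b$, and the predicted class maximizes $\pi_c(1+e_c^\top f_i)$.

The second line of \eqref{eq:net} is the non-backtracking graph convolution. The map $\mathrm{Norm}_l(x)=T_l^{-1}(x-c_l)$ is whitening: $c_l$ is the mean of $W_l^\top\phi(Z_i^{(l)},X_i)$ over all $n$ nodes, and $T_lT_l^\top$ is the Cholesky factorization of its covariance. For two classes this is batch normalization.

The parameters are $\theta=(W_0,\dots,W_L,b)$, with $W_l\in\R^{N\times k}$ and $b\in\R^k$. For $l<L$ the columns of $W_l$ are constrained to be orthonormal, which removes the redundancy created by normalization. We call $(W_L,b)$ the readout and write $\Theta$ for the parameter manifold. The training loss is
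\[
\ell_n(\theta)=\frac1{n_0}\sum_{i\le n_0}|f_i(\theta)-Y_i|^2 .
\]

A step of gradient descent moves by $-\eta$ times the Riemannian gradient of $\ell_n$ and projects back onto $\Theta$. The gradient passes through all layers and normalizations. The initial point is independent of the data and has an arbitrary fixed density on $\Theta$. A point is \emph{second-order stationary} if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimum has this property.

\section{Results}\label{sec:results}
Throughout, $C$ denotes a constant that depends only on $\pi$, $\Lambda$ and the feature laws.

\subsection{Setting up the baseline}
The optimal error is described by a problem with a single node. Let $(Y,X)$ be the label and the feature of a node. For a $k\times k$ matrix $M$, suppose that we observe $X$ together with
\begin{equation}\label{eq:channel}
Z=M\Lambda Y+\xi,\qquad \xi\sim\cN(0,I_k)\text{ independent of }(Y,X).
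\end{equation}
Let $m_M(Z,X)=\E[Y\mid Z,X]$. Since $(M^\top Z,X)$ is sufficient, the matrix $\E[m_Mm_M^\top]$ and the Bayes misclassification probability depend only on $S=M^\top M$. We call them $\Psi(S)$ and $\cE(S)$. The map $\Psi$ is monotone (Lemma~\ref{lem:channel}), and we define
\[
S_l=\Psi^{\circ l}(0),\qquad \bar S=\lim_{l\to\infty}\Psi^{\circ l}(I).
\]

Let $m_i^{\rm BP}$ be the output of $L$ rounds of BP at node $i$. This is the posterior mean of $Y_i$ given its depth-$L$ neighbourhood, computed in the tree model of Appendix~\ref{sec:notation}. We set it to zero if the neighbourhood is not a tree. Outputs $(f_i)$, or parameters that produce them, are \emph{$\alpha$-optimal} if
\[
\frac1n\sum_{i\le n}|f_i-m_i^{\rm BP}|^2\le\alpha .
\]

\begin{theorem}\label{thm:baseline}
Fix $L\ge1$ and $\alpha>0$.
\begin{enumerate}
\item A classifier that uses only the graph and features within distance $L$ of a node has expected error at least $\cE(S_L)-o(1)$. With probability $1-o(1)$, all $\alpha$-optimal outputs misclassify at most a fraction $\cE(S_L)+C\alpha^{1/3}$ of the nodes.
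\item A classifier that uses the whole graph, all features and all revealed labels has expected error at least $\cE(\bar S)-o(1)$.
\item For two equally likely classes, $\cE(S_L)\le\cE(\bar S)+Ce^{-L/C}$.
\end{enumerate}
\end{theorem}

This theorem follows the standard density evolution argument \cite{MX16}, and we prove it in the generality that we need. With more classes or unbalanced classes, $S_L$ need not converge to $\bar S$. In that case $\cE(S_L)$ remains the benchmark for networks with $L$ convolutions.

\subsection{Training through graph convolutions}
Our only requirement on the units is that one layer can approximate a posterior mean.

\begin{definition}\label{def:dict}
Let $R\ge1$. We call $\phi$ an \emph{$(R,\delta)$-dictionary} if the following hold.
\begin{enumerate}
\item[(a)] Each unit $\phi_r(z,x)$ is smooth in $z$, is bounded together with each of its $z$-derivatives, and vanishes for $|z|>R$.
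\item[(b)] The units are linearly independent as random variables under \eqref{eq:channel}.
\item[(c)] Whenever $\|M\|_{\rm op}\le1$, each coordinate of $m_M$ and of its first partial derivatives in $M$ is within $\delta$ of $\mathrm{span}(1,\phi_1,\dots,\phi_N)$, in the $L^4$ norm under \eqref{eq:channel}.
\end{enumerate}
\end{definition}

Such dictionaries exist for every small $\delta$, with $R=O(\sqrt{\log(1/\delta)})$. For example, one can take sufficiently many sigmoid units multiplied by a smooth cutoff (Lemma~\ref{lem:approx}).

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. Let $L\ge1$, and consider the network \eqref{eq:net} with an $(R,\delta)$-dictionary such that $R^2\delta\le C^{-L}$. Then for every $\eps>0$:
\begin{enumerate}
\item With probability $1-o(1)$, every second-order stationary point of the training loss is $(C^L\delta^2+\eps)$-optimal.
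\item There are $\eta_0,T>0$, independent of $n$, $n_0$ and $\Delta$, such that for each step size $\eta\in(0,\eta_0]$, with probability at least $1-\eps-o(1)$, all iterates of gradient descent after step $T/\eta$ are $(C^L\delta^2+\eps)$-optimal.
\end{enumerate}
\end{theorem}

The guarantee concerns all $n$ nodes, although the loss involves only $n_0$ of them. The proof also identifies the intermediate layers. At each second-order stationary point of the limiting loss, every message is the best approximation in the dictionary to the sender's posterior mean, up to whitening and an orthogonal transformation. Thus the network implements BP layer by layer.

\begin{corollary}\label{cor:xor}
Suppose that there are two equally likely classes and that $P_0,P_1$ are finite Gaussian mixtures with covariance $\sigma^2I_d$, as in the XOR-CSBM. For each $\eps\in(0,1/2)$ there is a network \eqref{eq:net} with $L\le C\log(1/\eps)$ and $N\le\eps^{-C}$ for which the following holds with probability at least $1-\eps-o(1)$. After a number of gradient steps that is independent of $n$, the fraction of misclassified nodes exceeds the smallest expected error of any classifier by at most $\eps$.
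\end{corollary}

\subsection{Ordinary graph convolutions}
The architecture \eqref{eq:net} prevents a message from returning along the edge that it came from. This feature need not be built in. Let $k=1$, take $Z^{(0)}$ as before, and consider the network with node states and skip connections
\begin{equation}\label{eq:ordinary}
H_i^{(l)}=w_l^\top\phi^{(l)}\big(Z_i^{(0)},\dots,Z_i^{(l)},X_i\big),\qquad
Z^{(l+1)}=\frac1{\sqrt\Delta}\,\bA\Big(I-\frac1n\mathbf1\mathbf1^\top\Big)H^{(l)},
\end{equation}
with output $f_i=H_i^{(L)}+b$. The vector $\phi^{(l)}$ consists of $\phi^{(l-1)}$ followed by new units. The vectors $w_0,\dots,w_{L-1}$, padded with zeros, are constrained to be orthonormal. The loss and the training procedure are unchanged.

\begin{theorem}\label{thm:ordinary}
Let $k=1$. For every $L\ge1$ and $\alpha>0$ there are finite dictionaries $\phi^{(0)},\dots,\phi^{(L)}$ such that both parts of Theorem~\ref{thm:main} hold for the network \eqref{eq:ordinary}, with $\alpha$ in place of $C^L\delta^2$.
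\end{theorem}

The dictionaries may again consist of sigmoid units with a cutoff. Each must be rich enough given the earlier ones, and we do not bound their sizes.

\subsection{Proof sketch}
The main observation is that a graph convolution simplifies the way in which one layer affects the next. By the central limit theorem, the convolution of a whitened message $H$ is the Gaussian observation \eqref{eq:channel} with $M=\E[HY^\top]$. However complicated the earlier layers are, the later ones see them only through this $k\times k$ matrix.

Now take a second-order stationary point and work backwards. The readout solves a convex problem, so it is optimal for its input. An optimal readout strictly benefits from any increase in $M^\top M$. The preceding layer therefore faces a problem like principal component analysis, in which every suboptimal critical point has a direction of negative curvature. Hence that layer is also optimal for its input. The last two layers together then benefit strictly from a better input, and the argument repeats down to the first layer.

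With a finite dictionary these statements are only approximate, and a small error in the loss could create new local minima. We exclude this by bounding the approximation error together with two derivatives. We then show that the training loss converges to its Gaussian limit in the same sense.

For ordinary convolutions the echoes are functions of a node's own history. They change the coordinates of its input but not the information in it, so the same induction applies.

\section{Conclusion and future work}\label{sec:conclusion}
In the large-degree CSBM, graph convolutions improve both the attainable error and the structure of the training problem. End-to-end gradient descent recovers the optimal message-passing rule at every fixed depth.

Our networks differ from those of \cite{BFJ22}: they use normalization, skip connections and the squared loss, and the inner parameters of the units are fixed. The feature dimension is fixed as well, and the exponent in Corollary~\ref{cor:xor} grows with it. We do not quantify how the training time, the degree and the number of labels depend on $\eps$, and we report no experiments.

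Two questions seem most important. The first is whether poor local minima appear at small degrees, where aggregated messages are not Gaussian. The second is whether the analysis can be combined with the learning of high-dimensional features in the first layer.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Assumptions and notation}\label{sec:notation}
Assumption~\ref{ass} is in force throughout. We write $\B=\{M\in\R^{k\times k}:\|M\|_{\rm op}\le1\}$ and $\ell_L^*=k-\tr S_{L+1}$. Derivatives in matrix variables are measured in the Frobenius norm.

The \emph{tree model} is the following branching process. The root has class law $\pi$. A node of class $c$ has a Poisson number of children of class $c'$, with mean $\Delta\pi_{c'}(1+e_c^\top\Lambda e_{c'}/\sqrt\Delta)$. Features and initial states are attached as in the graph. Let $\mathbb P_T$ denote the law of this tree, $\E_T$ the expectation and $Y$ the root label. Given that the root has class $c$, the subtrees of its children form a Poisson process with intensity
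\begin{equation}\label{eq:intensity}
\Delta\big(1+e_c^\top\Lambda Y/\sqrt\Delta\big)\,d\mathbb P_T .
\end{equation}
Its total mass is $\Delta$ for every $c$.

Let $H$ be a real function of the tree with $\E_TH=0$, and let $H_j$ be its value on the $j$th subtree. By \eqref{eq:intensity}, the conditional cumulants of $\Delta^{-1/2}\sum_jH_j$ are
\begin{equation}\label{eq:cumulants}
\kappa_1=\E_T[HY^\top]\Lambda e_c,\qquad
\kappa_r=\Delta^{1-r/2}\,\E_T\big[H^r(1+e_c^\top\Lambda Y/\sqrt\Delta)\big]\quad(r\ge2).
\end{equation}
So bounded moments of $H$ give bounded moments of the sum, and cumulants of order at least three tend to zero. This is the central limit theorem used below. For vectors we apply it to linear combinations.

\subsection{Elementary results}
\begin{fact}\label{fact:compose}
If $g$ is smooth and $g(x)$ is a second-order stationary point of $F$, then $x$ is a second-order stationary point of $F\circ g$.
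\end{fact}
Indeed, the gradient of $F\circ g$ vanishes at $x$, and its Hessian there is $Dg^\top(\nabla^2F)Dg$.

The identity in the next lemma is known \cite{PP09}. We include its short proof.

\begin{lemma}[Gaussian channel]\label{lem:channel}
Let $K=\mathrm{Cov}(Y\mid Z,X)$ in \eqref{eq:channel}. The map $M\mapsto\Psi(M^\top M)$ is smooth, and
\begin{equation}\label{eq:dpsi}
d\Psi=\E\big[K\Lambda\,d(M^\top M)\,\Lambda K\big].
\end{equation}
In particular, $\Psi$ is Lipschitz and is monotone in the positive semidefinite order. Moreover $\Psi(0)\succ0$, we have $\E K^2\succeq C^{-1}I$ on $\B$, and $\cE(M^\top M)$ is Lipschitz in $M$.
\end{lemma}
\begin{proof}
Put $A=M\Lambda$. The posterior is proportional to $\Pr[y=c\mid X]\exp(e_c^\top A^\top Z-|Ae_c|^2/2)$. This gives smoothness and $\nabla_zm_M=KA^\top$.

Let $r=Y-m_M$, so that $\E[rr^\top]=I-\Psi$. The residual $r$ is orthogonal to all functions of $(Z,X)$, so only the density contributes to the derivative of $\E[rr^\top]$. This derivative is $\E[rr^\top\,\xi^\top\dot AY]$. Gaussian integration by parts and $\E[Yr^\top\mid Z,X]=K$ turn it into $-\E[K(A^\top\dot A+\dot A^\top A)K]$, which proves \eqref{eq:dpsi}. Integrating along segments of positive definite matrices, and then using continuity, gives monotonicity and the Lipschitz bound.

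If $a^\top\Psi(0)a=0$, then $\sum_c\pi_c(a^\top e_c)P_c=0$, so $a=0$ by linear independence. Every class has positive posterior probability, so $K\succ0$ almost surely, and compactness gives the bound on $\E K^2$. Finally, the law of $(Y,X,Z)$ is Lipschitz in $M$ in total variation.
\end{proof}

\begin{lemma}[Local averages]\label{lem:local}
Fix a depth $r$. The labelled depth-$r$ neighbourhoods of two given nodes can be coupled with two independent trees, with failure probability $n^{-1+o(1)}$.

Let $F(\omega)$ be a function of such a neighbourhood, possibly depending on $n$, that is smooth in a parameter $\omega$ in a fixed open set $U\subset\R^s$. Suppose that on compact sets each derivative is bounded by a fixed power of $\Delta$ plus the size of the neighbourhood. If $\bar F$ is its average over nodes $1,\dots,n'$, then for every $j$ and every compact $\cK\subset U$,
\[
\|\bar F-\E_TF\|_{C^j(\cK)}=O_P\big(\sqrt{v/n'}+n^{-1/3}\big).
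\]
Here $v\le n^{o(1)}$ bounds the second moments on the tree of the derivatives of order at most $j+s$, on a compact neighbourhood of $\cK$.
\end{lemma}
\begin{proof}
The coupling is the usual one \cite{MNS15}. Explore both neighbourhoods breadth first, and reveal a label when its node is reached. A degree exceeds $\Delta\log n$ with probability smaller than any power of $n^{-1}$, so we may assume that there are $n^{o(1)}$ steps. At each step the unreached nodes have independent labels with probabilities $\pi_c(1+O(n^{-1+o(1)}))$. Replacing the numbers of new neighbours by Poisson variables, and excluding edges to nodes already reached, costs $n^{-1+o(1)}$ in total variation.

Set $F$ to zero when the exploration meets a degree above $\Delta\log n$. With probability $1-o(1)$ this does not change $\bar F$, and its effect on $\E_TF$ is negligible. Each derivative is now at most $n^{o(1)}$. By the coupling, each derivative of $\bar F-\E_TF$ of order at most $j+s$ has second moment at most $v/n'+n^{-1+o(1)}$. Integrate over $\omega$ and apply the Sobolev embedding.
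\end{proof}

\begin{lemma}[BP at large degree]\label{lem:bp}
Let $m^{(l)}$ be the posterior mean of the root label, given the shape and the features of the tree to depth $l$. As $\Delta\to\infty$, the pair $(Y,m^{(l)})$ converges in law to $(Y,m_M)$ with $M^\top M=S_l$. If the labels at depth $l\ge1$ are also revealed, the same holds with $M^\top M=\Psi^{\circ(l-1)}(I)$.
\end{lemma}
\begin{proof}
The case $l=0$ is exact. For the induction, let $m_j$ be the posterior mean of child $j$ given its own observed subtree. It is bounded and centred under $\mathbb P_T$, and $\E_T[m_jY_j^\top]=\E_T[m_jm_j^\top]$ converges to some $S$. By \eqref{eq:intensity}, the log-likelihood that the subtrees give to root class $c$ is
\[
\sum_j\log\Big(1+\frac{e_c^\top\Lambda m_j}{\sqrt\Delta}\Big)
=e_c^\top\Lambda\frac{\sum_jm_j}{\sqrt\Delta}-\frac12e_c^\top\Lambda S\Lambda e_c+o_P(1).
\]
By \eqref{eq:cumulants}, the normalized sum converges to $\cN(S\Lambda Y,S)$ given $(Y,X)$. The limit is the log-likelihood of \eqref{eq:channel} with $M^\top M=S$, so the next second moment converges to $\Psi(S)$. If labels are revealed, the recursion starts with $m_j=Y_j$ and $S=I$.
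\end{proof}

\subsection{Proof of Theorem 1}
\emph{Part one.} The Bayes error on the tree is $1-\E_T\max_c\pi_c(1+e_c^\top m^{(L)})$. The lower bound follows from Lemmas~\ref{lem:local} and~\ref{lem:bp}.

In the channel with matrix $S_L\succeq\Psi(0)\succ0$, the log-odds of any two classes are Gaussian given $(Y,X)$, with variance at least $C^{-1}$. Hence the two largest posterior probabilities are within $\tau$ of each other with probability at most $C\tau$. By the same two lemmas, with probability $1-o(1)$, BP misclassifies a fraction $\cE(S_L)+o(1)$ of the nodes and has margin below $\tau$ on a fraction at most $C\tau+o(1)$. At any other node, an output $f_i$ can disagree with BP only if $|f_i-m_i^{\rm BP}|\ge\tau/C$. For $\alpha$-optimal outputs this happens on a fraction at most $C^2\alpha/\tau^2$. Take $\tau=\alpha^{1/3}$.

\emph{Part two.} Fix $r$ and a node $i>n_0$. Let $J$ be the set of nodes at distance less than $r$ from $i$, and reveal every label outside $J$. With probability $1-o(1)$, the depth-$r$ neighbourhood is a tree of size $n^{o(1)}$ with no training node, and $|\sum_{j\notin J}Y_j|\le n^{0.6}$.

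On this event, the posterior of the labels in $J$ is the tree posterior reweighted by the probabilities of the non-edges that meet $J$. Up to a constant, the logarithm of this weight is
\[
-\frac{\sqrt\Delta}{n}\sum_{v\in J}Y_v^\top\Lambda\sum_{j\notin J}Y_j+O(n^{-1+o(1)})=o(1),
\]
uniformly over the labels in $J$. By Lemma~\ref{lem:bp}, the error at $i$ is at least $\cE(\Psi^{\circ(r-1)}(I))-o(1)$. Let $r\to\infty$.

\emph{Part three.} Here $Y=\pm1$. Let $s>0$ and $t=\Lambda^2s$. By \eqref{eq:dpsi},
\[
\Psi(s)-s\Psi'(s)=\E\big[m^2-t(1-m^2)^2\big].
\]
Condition on $X$, and write $\E[Y\mid X]=\tanh h$. Then $m=\tanh u$, where the law of $u$ has density proportional to $\cosh u$ with respect to $\cN(h,t)$. So the conditional expectation of the bracket is a positive multiple of $\E g(h+U)$, where
\[
g(u)=\sinh u\tanh u-t\sech^3u,\qquad U\sim\cN(0,t).
\]
The function $g$ is even and increases with $|u|$, so $\E g(h+U)\ge\E g(U)$. Integration by parts gives
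\[
t\,\E\sech^3U=\E\Big[U\int_0^U\sech^3\Big]\le\E[U\tanh U]<\E[\sinh U\tanh U].
\]
Thus $s\Psi'(s)<\Psi(s)$, and $\Psi(s)/s$ is strictly decreasing. Since $\Psi(0)>0$, the only fixed point is $\bar S>0$, and $\Psi'(\bar S)<1$. Therefore $S_L\to\bar S$ geometrically, and Lemma~\ref{lem:channel} gives the same rate for $\cE(S_L)$. \qed

\subsection{The limiting loss}\label{sec:limit}
We define a deterministic loss $\cL$ for each architecture.

For \eqref{eq:net}, set $M_0=0$. Given $M_l$, let $(Y,X,Z)$ follow \eqref{eq:channel} with $M=M_l$. Let $H^{(l)}$ be $W_l^\top\phi(Z,X)$, centred and whitened under this law, and put
\[
M_{l+1}=\E[H^{(l)}Y^\top]\in\B .
\]
Then $\cL(\theta)=\E|W_L^\top\phi(Z,X)+b-Y|^2$ under the channel with $M=M_L$.

For \eqref{eq:ordinary}, we assume that the new units of each layer satisfy Definition~\ref{def:dict}(a) in $z=(z_0,\dots,z_l)$ for some radius. We also assume that all units and the constant function are linearly independent, up to null sets of Lebesgue measure times the law of $X$. For $t\ge1$, write $h_t$ for the centred version of $H^{(t-1)}$, and let $\mu_t=\E[h_tY]$ and $\Sigma_{st}=\E[h_sh_t]$. Given $(Y,X,Z^{(0)})$, let $G\sim\cN(\Lambda Y\mu,\Sigma)$, and set
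\begin{equation}\label{eq:echo}
Z^{(t)}=G_t+\sum_{1\le s<t}\beta_{ts}h_s .
\end{equation}
Here $\beta_{ts}$ is the derivative of $\E h_t$ under a shift of $G_s$, with all constants held fixed. The definition is recursive, since $h_t$ depends only on $X,Z^{(0)},\dots,Z^{(t-1)}$. We put $\cL(\theta)=\E(H^{(L)}+b-Y)^2$.

\begin{proposition}\label{prop:limit}
For either architecture, $\cL$ is real analytic. It is a quadratic function of the readout with positive definite Hessian, and its sublevel sets are compact. For every compact $\cK\subset\Theta$, in probability,
\[
\|\ell_n-\cL\|_{C^2(\cK)}\to0,\qquad
\sup_{\theta\in\cK}\Big|\frac1n\sum_i|f_i(\theta)-m_i^{\rm BP}|^2-\big(\cL(\theta)-\ell_L^*\big)\Big|\to0 .
\]
\end{proposition}
\begin{proof}
All quantities are defined on a Euclidean neighbourhood of $\Theta$, and we work there.

\emph{Step 1: analyticity.} Under \eqref{eq:channel}, the expectation of a fixed bounded function is analytic in $M$. The covariance of $\phi$ is positive definite by Definition~\ref{def:dict}(a,b), so whitening is analytic too.

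For \eqref{eq:echo}, argue by induction on $t$. The map from $G$ to $Z$ is triangular with unit Jacobian. Hence the conditional density of $Z$ is a Gaussian density evaluated at $z$ minus a bounded shift. The shift is a combination of units and constants with analytic coefficients. This density is positive, so the next matrix $\Sigma$ is positive definite by linear independence. Expectations of fixed functions of at most linear growth are analytic in $\theta$. This covers $\mu$ and $\Sigma$, and it covers $\beta$ because
\[
(\beta_{ts})_{s<t}=\Sigma_{<t}^{-1}\,\E\big[(G-\Lambda Y\mu)_{<t}\,h_t\big].
\]
In both cases the Hessian in the readout comes from a positive definite Gram matrix, and the remaining parameters range over a compact set.

\emph{Step 2: from the tree to the limit.} Run the network on the tree, normalizing with exact tree expectations at the root. Call a random function of the parameters \emph{tame} if every derivative has all moments bounded, uniformly on compact sets and for large $\Delta$. By the Sobolev embedding, its $C^j$ norms on compact sets then have bounded moments. Tameness is preserved by products, by expectations and by composition with the units. Expectations of tame functions that converge pointwise converge in every $C^j$, by the Arzel\`a--Ascoli theorem.

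For \eqref{eq:net}, the message from a child is the root message of its subtree. It is centred for every $\theta$, and so are its derivatives. By \eqref{eq:cumulants}, if it is tame then so is $Z^{(l+1)}$, and $Z^{(l+1)}$ converges in law to $\cN(M_{l+1}\Lambda Y,I)$ given $(Y,X)$. The next covariance therefore converges uniformly to a positive definite limit, and the next message is tame. This closes the induction over layers.

For \eqref{eq:ordinary}, let $h_t(u)$ be the centred root message when external inputs $u_1,u_2,\dots$ are added to the root states $Z^{(1)},Z^{(2)},\dots$. The centring constants are those for $u=0$, and we include $u$ among the parameters. Let $h_{t,j}$ be the same function for the $j$th subtree. A child receives the input $\Delta^{-1/2}h$, where $h=(h_s(u))_{s<t}$ is bounded. Consequently,
\[
Z^{(t)}=u_t+\frac1{\sqrt\Delta}\sum_jh_{t,j}(0)
+\frac1\Delta\sum_j\int_0^1\nabla_uh_{t,j}\big(\tau h/\sqrt\Delta\big)\cdot h\,d\tau .
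\]
Suppose that $h_1,\dots,h_t$ are tame. By \eqref{eq:cumulants}, the first sum is tame, and these sums converge jointly to $(G_s)_{s\le t}$. Each derivative of the second sum is bounded by a polynomial in the derivatives of $h$ and in $\Delta^{-1}\sum_j\|h_{t,j}\|_{C^r}$, for some $r$. So that sum is tame too, and hence so is $h_{t+1}$.

By the law of large numbers, the second sum equals $\nabla_u\E_Th_t(0)\cdot h+o_P(1)$. By induction, $\E_Th_t(u)$ converges to the mean of $h_t$ in \eqref{eq:echo} with $G$ replaced by $G+u$. Its gradient at zero therefore converges to $(\beta_{ts})_{s<t}$. This gives \eqref{eq:echo} at time $t$ for every $u$.

In both cases $f$ is tame and $\E_T|f-Y|^2\to\cL$ in $C^2$ on compact sets. Since $f$ depends only on the depth-$L$ observations and on independent noise, Lemma~\ref{lem:bp} also gives
\[
\E_T|f-m^{(L)}|^2=\E_T|f-Y|^2-\E_T|m^{(L)}-Y|^2\to\cL-\ell_L^* .
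\]

\emph{Step 3: from the graph to the tree.} Treat the normalization constants as free parameters $\omega$, in a compact neighbourhood of their limiting values. The units, their products and the outputs are then local functions to which Lemma~\ref{lem:local} applies. Their averages over all nodes are within $O_P(n^{-1/3})$ of their tree expectations, in every $C^j$ norm in $(\theta,\omega)$.

With probability $1-o(1)$ all degrees are at most $\Delta\log n$, and then each derivative of these local functions is at most $n^{o(1)}$. The Cholesky factorization is smooth near the limiting covariances. By induction over layers, the empirical normalization constants thus differ from the tree constants by $O_P(n^{-1/3+o(1)})$ in $C^2$, as functions of $\theta$. Replacing the former by the latter changes every output by $O_P(n^{-1/4})$ in $C^2$, uniformly over the nodes.

After this replacement, $|f_i-Y_i|^2$ and $|f_i-m_i^{\rm BP}|^2$ are tame local functions. Apply Lemma~\ref{lem:local} with $v=O(1)$, taking $n'=n_0$ and $n'=n$ respectively.
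\end{proof}

\subsection{Approximation by a dictionary}
We need to control the effect of a finite dictionary on the loss and on two of its derivatives. The following setting covers both architectures.

Let $\vartheta$ range over a compact subset of a manifold, with derivatives taken in a fixed finite atlas. The law of $(Y,X)$ is fixed, and $Z$ has a conditional density $p_\vartheta(z\mid y,x)$ that is smooth in $\vartheta$ and satisfies
\begin{equation}\label{eq:regular}
C^{-1}e^{-C|z|^2}\le p_\vartheta\le Ce^{-|z|^2/C},\qquad
|\partial_\vartheta^jp_\vartheta|\le C(1+|z|)^{2j}p_\vartheta\quad(j\le3).
\end{equation}
Let $\cV_0$ be a fixed finite-dimensional space of bounded functions of $(z,x)$. It contains the constants, and its elements do not depend on the last coordinate of $z$. In this subsection, constants may depend on the family and on $\cV_0$.

Let $\cV$ be spanned by $\cV_0$ and finitely many bounded units that vanish for $|z|>R$, where $R\ge1$. Write $m_\vartheta=\E_\vartheta[Y\mid Z,X]$, and let $\Pi_\vartheta$ be the orthogonal projection onto $\cV$ in $L^2$. Call $\cV$ \emph{$\delta$-accurate} if it satisfies Definition~\ref{def:dict}(c) for this family.

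\begin{lemma}\label{lem:approx}
For every small $\delta$ there is a $\delta$-accurate space with $R\le C\sqrt{\log(1/\delta)}$, whose new units are sigmoids multiplied by a smooth cutoff. For every $\delta$-accurate space with $R^2\delta\le1$, the function
\[
\vartheta\mapsto\E_\vartheta[m_\vartheta m_\vartheta^\top]-\E_\vartheta\big[(\Pi_\vartheta Y)(\Pi_\vartheta Y)^\top\big]
\]
has supremum norm at most $C\delta^2$ and $C^2$ norm at most $CR^2\delta$. The constants do not depend on the number of units.
\end{lemma}
\begin{proof}
The functions to be approximated are bounded by $C(1+|z|)^2$ and are continuous in $\vartheta$. They therefore form a compact subset of $L^4(\nu)$, where $\nu$ is the product of $Ce^{-|z|^2/C}dz$ and the law of $X$. A cutoff at the stated radius changes them by at most $\delta/2$. Combinations of sigmoid units are dense in $L^4$ of any finite measure on Euclidean space \cite[Theorem~1]{Hor91}. Hence finitely many units suffice, and we discard those that are linearly dependent.

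For the estimates, we first show that
\begin{equation}\label{eq:inverse}
\|(1+|Z|)^2f\|_2\le CR^2\|f\|_2\qquad\text{for all }f\in\cV .
\end{equation}
Outside the ball of radius $R$, the function $f$ equals some $f_0\in\cV_0$. Restrict the last coordinate of $z$ to $[R,R+1]$. By \eqref{eq:regular} and the equivalence of norms on $\cV_0$, we get $\|f\|_2^2\ge e^{-CR^2}\|f_0\|_\infty^2$. So, for a large constant $C'$, the region $|z|>C'R$ contributes at most $\|f\|_2^2$ to the square of the left side of \eqref{eq:inverse}. On the remaining region the weight is at most $CR^2$.

By polarization it is enough to treat a scalar target $a^\top Y$ with $|a|=1$. Let $f$ be its projection and $m$ its conditional mean, and put
\[
r=a^\top Y-f,\qquad r_*=a^\top Y-m,\qquad g=r-r_*=m-f .
\]
The function to be bounded is $\E r^2-\E r_*^2=\|g\|_2^2\le C\delta^2$. Choose $\tilde f\in\cV$ with $\|m-\tilde f\|_4\le C\delta$. Then $\|\tilde f-f\|_2\le C\delta$. H\"older's inequality for $m-\tilde f$ and \eqref{eq:inverse} for $\tilde f-f$ give
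\begin{equation}\label{eq:weighted}
\|(1+|Z|)^2g\|_2\le CR^2\delta .
\end{equation}

Differentiate along a line in a chart, and write $s_1=\dot p/p$ and $s_2=\ddot p/p$. The normal equations give $\dot f=\Pi(rs_1)$ and $\dot m=\E[r_*s_1\mid Z,X]$. Hence
\begin{align*}
(\E r^2)'&=\E[r^2s_1],&(\E r^2)''&=\E[r^2s_2]-2\|\dot f\|_2^2,\\
(\E r_*^2)'&=\E[r_*^2s_1],&(\E r_*^2)''&=\E[r_*^2s_2]-2\|\dot m\|_2^2 .
\end{align*}
Since $|r^2-r_*^2|\le C|g|+g^2$, the terms with $s_1$ or $s_2$ differ by at most $C\delta+CR^4\delta^2\le CR^2\delta$, by \eqref{eq:regular} and \eqref{eq:weighted}. Finally, $\dot f=\Pi\dot m+\Pi(gs_1)$. Accuracy and \eqref{eq:weighted} give $\|\dot f-\dot m\|_2\le CR^2\delta$, and $\|\dot m\|_2\le C$.
\end{proof}

\subsection{Stationary points of the limiting loss}
We begin with a single layer.

\begin{lemma}[One layer]\label{lem:layer}
Let $\cU$ be a finite-dimensional subspace of $L^2$. Let $u\in\cU^k$ satisfy $\psi I\preceq\E[uu^\top]\preceq I$, with $\psi>0$. Let $F,F^*$ be smooth functions on $\B$ with
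\[
\nabla F^*(M)=-2MQ(M),
\]
where $Q$ is symmetric, $\gamma^{-1}$-Lipschitz, and satisfies $\gamma I\preceq Q\preceq\gamma^{-1}I$ for some $\gamma\in(0,1]$. Suppose that the gradient and Hessian of $F-F^*$ have norm at most $\zeta\le\gamma^3\psi/4$.

Consider $H\mapsto F(\E[Hu^\top])$ on the manifold $\{H\in\cU^k:\E[HH^\top]=I\}$. At every second-order stationary point, the coordinates of $H$ and of $u$ have the same span.
\end{lemma}
\begin{proof}
Suppose that the spans differ, and let $M=\E[Hu^\top]$. For a unit element $g\in\cU$ orthogonal to $H$ and a unit vector $v\in\R^k$, the curve
\[
H(t)=H+v\big((\cos t-1)\,v^\top H+g\sin t\big)
\]
stays in the manifold. With $a=\E[gu]$, its image satisfies $\dot M=va^\top$ and $\ddot M=-vv^\top M$ at $t=0$.

Since the spans differ, there is such a $g$ with $a\ne0$. Stationarity for every $v$ gives $\nabla F(M)a=0$, and so $2|MQa|\le\zeta|a|$. The smallest singular value $\sigma$ of $M$ is therefore at most $\zeta/(2\gamma)$.

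Now choose unit vectors $v,w$ with $Mw=\sigma v$ and $M^\top v=\sigma w$. The projection of $w^\top u$ onto the span of $H$ has norm $\sigma$. Choose $g$ anew, as the normalized residual of this projection. Then
\[
|a|^2\ge(w^\top a)^2=\E(w^\top u)^2-\sigma^2\ge\psi/2 .
\]
Let $\dot Q$ be the derivative of $Q$ in the direction $\dot M$. We have
\[
\nabla^2F^*[\dot M,\dot M]=-2a^\top Qa-2v^\top M\dot Qa\le(-2\gamma+2\sigma/\gamma)|a|^2,
\qquad |\langle\nabla F,\ddot M\rangle|\le3\sigma/\gamma .
\]
The second derivative of $F$ along the curve is thus at most
\[
\Big(-2\gamma+\frac{\zeta}{\gamma^2}+\zeta\Big)|a|^2+\frac{3\zeta}{2\gamma^2}
\le-\frac34\gamma\psi+\frac38\gamma\psi<0 .
\]
This contradicts second-order stationarity.
\end{proof}

\begin{proposition}\label{prop:landscape}
Under the hypotheses of Theorem~\ref{thm:main}, every second-order stationary point of $\cL$ has $\cL\le\ell_L^*+C^L\delta^2$.
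\end{proposition}
\begin{proof}
Let $u_M$ be the projection of $Y$ onto $\mathrm{span}(1,\phi)$ under \eqref{eq:channel}. It is centred. Put $\tPsi(M)=\E[u_Mu_M^\top]$. The family \eqref{eq:channel} satisfies \eqref{eq:regular} on $\B$. By Lemma~\ref{lem:approx}, with $\cV_0$ the constants,
\begin{equation}\label{eq:close}
\tPsi(M)-\Psi(M^\top M)\ \text{ is }O(\delta^2)\text{ in }C^0(\B)\text{ and }O(R^2\delta)\text{ in }C^2(\B).
\end{equation}
In particular $\psi I\preceq\tPsi\preceq I$, where $\psi$ is half the smallest eigenvalue of $\Psi(0)$.

\emph{Step 1: the ideal value functions.} Define
\[
F_l^*(M)=k-\tr\Psi^{\circ(L-l+1)}(M^\top M).
\]
This is the loss obtained if layer $l$ receives the channel $M$ and all remaining layers compute exact posterior means. We have $F_l^*=F_{l+1}^*\circ T$ for the smooth map $T(M)=\Psi(M^\top M)^{1/2}$, which sends $\B$ into itself. By \eqref{eq:dpsi}, $\nabla F_l^*(M)=-2MQ_l(M)$, where
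\[
Q_L(M)=\Lambda\,\E[K^2]\,\Lambda,\qquad
Q_l(M)=\Lambda\,\E\big[K\,Q_{l+1}(T(M))\,K\big]\,\Lambda .
\]
Recall that $\Lambda$ is invertible and $\E K^2\succeq C^{-1}I$. Induction and the chain rule give a constant $C_1$ such that every $Q_l$ satisfies the hypotheses of Lemma~\ref{lem:layer} with $\gamma=C_1^{-L}$, and such that $\|F_l^*\|_{C^3(\B)}\le C_1^L$.

\emph{Step 2: the actual value functions.} Given orthogonal matrices $O_l$, define
\begin{equation}\label{eq:value}
F_L(M)=k-\tr\tPsi(M),\qquad F_l(M)=F_{l+1}\big(O_l\tPsi(M)^{1/2}\big).
\end{equation}
The function $F_{l+1}^*$ is invariant under left multiplication by $O_l$, and the square root is smooth on positive definite matrices. So \eqref{eq:close} gives
\[
\|F_l-F_l^*\|_{C^2}\le C\|F_{l+1}-F_{l+1}^*\|_{C^2}+C\|F_{l+1}^*\|_{C^3}R^2\delta .
\]
Hence $\|F_l-F_l^*\|_{C^2}\le C_2^LR^2\delta$ for all $l$ and all choices of the $O_l$. If the constant in Theorem~\ref{thm:main} is large enough, this is at most $\gamma^3\psi/4$.

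\emph{Step 3: backward induction.} Let $\theta$ be second-order stationary for $\cL$. The readout is then the least-squares solution, which is a smooth function of $M_L$. By Fact~\ref{fact:compose}, $(W_0,\dots,W_{L-1})$ is second-order stationary for $F_L(M_L)$.

Suppose that $(W_0,\dots,W_l)$ is second-order stationary for $F_{l+1}(M_{l+1})$. Hold $W_0,\dots,W_{l-1}$ fixed, and let $\cU$ be the span of the centred units under the channel $M_l$. Cholesky whitening is the Gram--Schmidt procedure for the covariance inner product. Thus $W_l\mapsto H^{(l)}$ is a diffeomorphism onto the orthonormal $k$-frames of $\cU$. Its inverse applies the Euclidean Gram--Schmidt procedure to the coefficients. Since $M_{l+1}=\E[H^{(l)}u_{M_l}^\top]$, Lemma~\ref{lem:layer} yields an orthogonal matrix $O_l$ with
\begin{equation}\label{eq:section}
H^{(l)}=O_l\tPsi(M_l)^{-1/2}u_{M_l},\qquad M_{l+1}=O_l\tPsi(M_l)^{1/2}.
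\end{equation}
Keep $O_l$ fixed and let the earlier weights vary. Then \eqref{eq:section} defines $W_l$ as a smooth function of them. By Fact~\ref{fact:compose} and \eqref{eq:value}, $(W_0,\dots,W_{l-1})$ is second-order stationary for $F_l(M_l)$.

So \eqref{eq:section} holds in every layer, and $M_{l+1}^\top M_{l+1}=\Psi(M_l^\top M_l)+O(\delta^2)$ by \eqref{eq:close}. Since $M_0=0$ and $\Psi$ is Lipschitz,
\[
\cL(\theta)=k-\tr\tPsi(M_L)\le k-\tr S_{L+1}+C^L\delta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 2}
The theorem follows from Proposition~\ref{prop:landscape} and the next statement, which holds for both architectures.

\begin{proposition}\label{prop:transfer}
Suppose that every second-order stationary point of $\cL$ has $\cL\le\ell_L^*+\alpha$. Then both parts of Theorem~\ref{thm:main} hold with $\alpha$ in place of $C^L\delta^2$.
\end{proposition}
\begin{proof}
\emph{Part one.} At a critical point of $\ell_n$, the readout solves a least-squares problem. By Proposition~\ref{prop:limit}, the coefficients of this problem converge uniformly in the other parameters, and its limiting Hessian is positive definite. So, with probability $1-o(1)$, all critical points lie in one fixed compact set $\cK$.

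The set $\cK\cap\{\cL\ge\ell_L^*+\alpha+\eps/2\}$ is compact and contains no second-order stationary point of $\cL$. It therefore contains none for any function that is close enough to $\cL$ in $C^2$. Proposition~\ref{prop:limit} completes the argument.

\emph{Part two.} We use two known results.
\begin{itemize}
\item A trajectory of an analytic gradient flow that stays in a compact set converges to a critical point \cite{Loj84}.
\item Let $g$ be a $C^1$ self-map of a manifold whose derivative is everywhere invertible. The set of points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one has measure zero \cite{Lee19}.
\end{itemize}
Apply them to the gradient flow of $\cL$ and to its time-one map. The derivative of that map at a critical point is $\exp(-\nabla^2\cL)$. It follows that the flow converges almost surely to a second-order stationary point. Hence there are $T$ and $B$ such that, with probability at least $1-\eps$, the flow starts in $\{\cL\le B\}$ and has $\cL\le\ell_L^*+\alpha+\eps/4$ at time $T$.

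Let $\cK$ be a compact neighbourhood of $\{\cL\le B+1\}$, and let $\rho_n=\|\ell_n-\cL\|_{C^2(\cK)}$. Suppose that $\rho_n\le1/2$. For step sizes below a constant, a step from $\{\cL\le B+1\}$ stays in $\cK$ and does not increase $\ell_n$. By induction, all iterates satisfy $\cL\le B+2\rho_n$, so they never leave $\{\cL\le B+1\}$.

By Gr\"onwall's inequality, iterate number $\lceil T/\eta\rceil$ is within $C_T(\eta+\rho_n)$ of the flow at time $T$, with $C_T$ independent of $n$. Afterwards $\cL$ can increase by at most $2\rho_n$ in total. For small $\eta_0$, all later iterates therefore have $\cL\le\ell_L^*+\alpha+\eps/2+O(\rho_n)$. Proposition~\ref{prop:limit} gives $\rho_n\to0$ and converts this bound into $(\alpha+\eps)$-optimality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xor}]
The log-likelihood ratio of the features is a difference of two log-sum-exponentials of affine functions, so it is Lipschitz. Hence $m_M$ and its derivatives in $M$, together with their gradients in $(z,x)$, are bounded by $C(1+|z|)$.

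Take a smooth partition of unity on a grid of mesh $\delta/(CR)$ in $\R^{1+d}$, where each bump equals one at its own grid point and is supported on the adjacent cells. Keep the bumps supported in the ball of radius $R=C\sqrt{\log(1/\delta)}$. They are linearly independent. Interpolation at the grid points and the Gaussian tails of $(Z,X)$ show that they form an $(R,\delta)$-dictionary, with $N\le(CR^2/\delta)^{d+1}$.

By part three of Theorem~\ref{thm:baseline}, some $L\le C\log(1/\eps)$ has $\cE(S_L)\le\cE(\bar S)+\eps/3$. Taking $\delta$ to be a large enough power of $\eps$ ensures that $R^2\delta\le C^{-L}$ and that $C^L\delta^2$ is a small multiple of $\eps^3$. Apply Theorem~\ref{thm:main} with a small multiple of $\eps^3$ in place of $\eps$, and then parts one and two of Theorem~\ref{thm:baseline}.
\end{proof}

\subsection{Proof of Theorem 3}
We work in the limiting model \eqref{eq:echo}. Let $\vartheta_l=(w_0,\dots,w_{l-1})$, which ranges over a compact manifold. Let
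\[
s_l(\vartheta_l)=\mu_{\le l}^\top\Sigma_{\le l}^{-1}\mu_{\le l},\qquad s_0=0 .
\]
This is the squared norm of the projection of $Y$ onto the span of $h_1,\dots,h_l$. The map $M\mapsto\Psi(M^2)$ is even and smooth, so $\Psi$ is smooth on $[0,1]$. By \eqref{eq:dpsi}, $\Psi'>0$.

\emph{Step 1: the information in a node's history.} The map \eqref{eq:echo} is invertible. Observing $X,Z^{(0)},\dots,Z^{(l)}$ is therefore the same as observing $X,Z^{(0)},G_1,\dots,G_l$. The statistic $\mu_{\le l}^\top\Sigma_{\le l}^{-1}G_{\le l}\sim\cN(s_l\Lambda Y,s_l)$ is sufficient together with $X$. So the posterior mean given this history has second moment $\Psi(s_l)$, and
\[
s_l\le s_{l+1}\le\Psi(s_l).
\]
We claim that
\begin{equation}\label{eq:room}
s_l<\Psi(s_l)\qquad\text{for all }l\text{ and all }\vartheta_l .
\end{equation}
This holds for $l=0$. If $s_{l+1}=s_l$, it carries over to $l+1$. Otherwise $s_{l+1}\le\Psi(s_l)<\Psi(s_{l+1})$.

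\emph{Step 2: one layer.} Let $\cV_l=\mathrm{span}(1,\phi^{(l)})$, and let $\tilde s_l(\vartheta_l)$ be the squared norm of the projection of $Y$ onto $\cV_l$. Define
\[
J_l=1-\Psi^{\circ(L-l+1)}(s_l),\qquad \tilde J_l=1-\Psi^{\circ(L-l)}(\tilde s_l).
\]
Note that $J_0=\ell_L^*$. Once the earlier dictionaries are fixed, the density described in Step~1 of Proposition~\ref{prop:limit} satisfies \eqref{eq:regular} with $\vartheta=\vartheta_l$. Apply Lemma~\ref{lem:approx}, with the span of the constants and the earlier units as the fixed subspace. It lets us choose $\phi^{(l)}$ so that $\tilde s_l$ is as close to $\Psi(s_l)$ in $C^2$ as we wish. By \eqref{eq:room} and compactness, we can ensure both that $\tilde s_l>s_l$ everywhere and that $\tilde J_l-J_l$ is as small as we wish in $C^2$.

For $l<L$, let $(\vartheta_l,w_l)$ be second-order stationary for $J_{l+1}$. Let $\cU$ be the orthogonal complement of $\mathrm{span}(1,h_1,\dots,h_l)$ in $\cV_l$. Let $u$ be the projection of $Y$ onto $\cU$, so that $\|u\|_2^2=\tilde s_l-s_l>0$. Let $g$ be the normalized projection of $H^{(l)}$ onto $\cU$. The map $w_l\mapsto g$ is a diffeomorphism from the admissible weights onto the unit sphere of $\cU$, and
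\[
s_{l+1}=s_l+(\E[gu])^2 .
\]
The critical points of this function on the sphere are $g=\pm u/\|u\|_2$ and the points orthogonal to $u$. At the latter, it has positive second derivative in the direction of $u$. Since $\Psi'>0$, we must have $g=\pm u/\|u\|_2$.

This formula defines $w_l$ smoothly in terms of $\vartheta_l$ and gives $s_{l+1}=\tilde s_l$. By Fact~\ref{fact:compose}, $\vartheta_l$ is second-order stationary for $\tilde J_l$, and $J_{l+1}(\vartheta_l,w_l)=\tilde J_l(\vartheta_l)$.

\emph{Step 3: choosing the dictionaries.} Call a point \emph{$\zeta$-stationary} if the gradient has norm at most $\zeta$ and the Hessian is at least $-\zeta I$. Put $a=\alpha/(2L+1)$. We choose the dictionaries in increasing order, along with numbers $\zeta_l>0$, so that
\begin{equation}\label{eq:induct}
\text{every $\zeta_l$-stationary point of $J_l$ has }J_l\le\ell_L^*+2la .
\end{equation}
For $l=0$ there are no parameters, and we take $\zeta_0=1$.

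Given \eqref{eq:induct}, choose $\phi^{(l)}$ as in Step~2 with $\|\tilde J_l-J_l\|_{C^2}\le\min(\zeta_l,a)$. Every second-order stationary point of $\tilde J_l$ is then $\zeta_l$-stationary for $J_l$, so it has $\tilde J_l\le\ell_L^*+(2l+1)a$. If $l<L$, Step~2 gives the same bound at every second-order stationary point of $J_{l+1}$. Compactness then provides $\zeta_{l+1}>0$ for which \eqref{eq:induct} holds at $l+1$.

Finally, at a second-order stationary point of $\cL$, the readout is the least-squares solution. By Fact~\ref{fact:compose}, $\vartheta_L$ is second-order stationary for $\tilde J_L=1-\tilde s_L$. Hence
\[
\cL=\tilde J_L\le\ell_L^*+(2L+1)a=\ell_L^*+\alpha ,
\]
and Proposition~\ref{prop:transfer} completes the proof. \qed

\end{document}
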